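\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}

\title{Phase Retrieval of Every Signal via Four Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cand\`es, Eldar, Strohmer and Voroninski showed that three masked diffraction patterns determine a signal whose Fourier transform has no zero. They left open when their convex program, PhaseLift, finds that signal. We give four explicit masks with which PhaseLift recovers \emph{every} vector in $\C^n$, with no oversampling. For $n\ge 9$, no algorithm can do this with three masks. For images of arbitrary size $n_1\times n_2$, we prove that almost every choice of four masks determines every image, which is again optimal, and we give seven explicit masks for which PhaseLift is exact. On grids of any dimension, six masks suffice for uniqueness and sixteen for PhaseLift.
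\end{abstract}

\section{Introduction}

\subsection{The phase retrieval problem}

A detector in a diffraction experiment records the modulus of a Fourier transform and loses its phase. We model the object as a vector $x\in\C^G$ on a grid $G=\Z_{n_1}\times\dots\times\Z_{n_d}$ with $n=n_1\cdots n_d$ points. Its discrete Fourier transform (DFT) is
\[
\hat x[k]=\sum_{t\in G}x[t]\chi_k(t),\qquad
\chi_k(t)=e^{-2\pi i(k_1t_1/n_1+\dots+k_dt_d/n_d)},\qquad k\in G.
\]
A \emph{mask} is a vector $w\in\C^G$. It produces a \emph{diffraction pattern} $|\widehat{wx}|^2$ consisting of $n$ numbers; products of vectors are taken entrywise. We ask how many patterns are needed to recover every $x$ up to global phase, and whether convex programming needs more of them than an exhaustive search does.

\subsection{Main approaches to masked phase retrieval}

The main theorem of Cand\`es, Eldar, Strohmer and Voroninski \cite[Theorem 3.1]{CESV} gives three masks that determine any $x\in\C^n$ whose DFT has no zero. It extends to images with coprime side lengths, and to other side lengths at the price of five masks. The hypothesis on the DFT cannot be dropped for these designs. Moreover, the output of PhaseLift is certified only when it happens to have rank one.

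Much of the later theory concerns random masks. PhaseLift recovers a \emph{fixed} signal with high probability from $O(\log^4n)$ of them \cite{CLS}. This count was lowered to $O(\log^2n)$ in \cite{GKK}, and recently to $O(\log n)$ by Huang and Li \cite{HL}, who raise the question of a guarantee for all signals at once. Bandeira, Chen and Mixon \cite{BCM} recover all signals from $O(\log n)$ designed masks by a polarization algorithm. Jaganathan, Eldar and Hassibi \cite{JEH} obtain convex recovery from two masks with twofold oversampling, which is four patterns in our count, for signals with no zero entry.

If the sensing vectors need not come from masks, then $4n-4$ generic ones determine all signals \cite{CEHV}, and PhaseLift recovers all signals from $5n-6$ explicit ones \cite{Kech}. In one dimension, uniqueness from four masks is implicit in Philipp's theorem \cite{Phi} that a polynomial $p$ is determined by $|p|$ and $|p'|$ on the unit circle. That theorem does not address the convex relaxation. It also relies on oversampling, whose cost doubles with each dimension of the grid.

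\subsection{Four patterns for all signals}

We prove that the following numbers of masks suffice, with no assumption on the signal.
\begin{center}
\begin{tabular}{l|c|c}
Grid & Uniqueness & Recovery by PhaseLift\\ \hline
one-dimensional, or pairwise coprime sides & $\mathbf 4$ & $\mathbf 4$\\
two-dimensional, any sides & $\mathbf 4$ & $7$\\
any dimension, any sides & $6$ & $16$
\end{tabular}
\end{center}
The bold entries are optimal for $n\ge9$. The first row covers the grids on which \cite{CESV} uses three masks. On these grids, one more pattern removes both the hypothesis on the DFT and the rank-one proviso, and the convex relaxation costs no extra pattern.

\subsection{Precedents}

Several ingredients are borrowed. Polarization of masks is used in \cite{CESV,BCM}, and measuring a polynomial along with its derivative is the idea of \cite{Phi}. Grohs, Liehr and Rathmair \cite{GLR} combine polarization with a count of the zeros of a Wronskian, and our seven masks follow that plan. The irrational shift in Section \ref{sec:2D} is modeled on the irrational angle in \cite{Jam,BH}. Passing to complex matrices of rank two is the method of \cite{CEHV}. Stability by compactness appears in \cite{Kech,CHKST}, the rescaling in Lemma \ref{lem:key} is Forster's \cite{For}, and the lower bound is due to Heinosaari, Mazzarella and Wolf \cite{HMW}.

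What we add is an aliasing argument that fits a convex guarantee into four patterns, an interpretation of two-dimensional patterns as samples on a single elliptic curve, and a dimension count that is valid on every grid.

\section{Methodology}

\subsection{Structured illumination}

Masks $w_1,\dots,w_L$ \emph{determine every signal} if any two vectors with the same $L$ patterns differ by a scalar of modulus one. ``Almost every'' refers to Lebesgue measure, so such statements hold with probability one for complex Gaussian masks. ``Generic'' means outside a proper complex algebraic subset. Dimensions of algebraic sets are complex dimensions.

\subsection{Lifting}

For a pair $a,b\in\C^G$ and a matrix $H\in\C^{G\times G}$, put
\[
\cB_{a,b}(H)[k]=\sum_{s,t}H_{st}\,a[s]\,b[t]\,\chi_k(s)\chi_k(t),
\qquad\text{so that}\qquad \cB_{a,b}(xy^T)=\widehat{ax}\,\widehat{by}.
\]
A family of pairs \emph{annihilates} $H$ if $\cB_{a,b}(H)=0$ for each pair in the family.

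\begin{lemma}\label{lem:lift}
Almost every choice of $L$ masks determines every signal if either of the following holds.
\begin{enumerate}
\item[(i)] A generic family of $L$ pairs annihilates no matrix of rank one or two that has as many nonzero rows as nonzero columns.
\item[(ii)] Some family of $L$ pairs annihilates no matrix of rank one or two.
\end{enumerate}
\end{lemma}

\begin{proof}
The nonzero matrices of rank at most two, taken up to scale, form a projective variety. Hence the families that annihilate at least one of them form an algebraic set, and (ii) implies (i).

Assume (i) and write $\tilde x[t]=\overline{x[-t]}$. Then $|\widehat{wx}|^2=\cB_{w,\tilde w}(x\tilde x^T)$. If $x$ and $y$ have the same patterns, the pairs $(w_l,\tilde w_l)$ annihilate $x\tilde x^T-y\tilde y^T$. This is the Hermitian matrix $xx^*-yy^*$ with its columns permuted. So either $xx^*=yy^*$, or $(w_l,\tilde w_l)_l$ is a zero of a fixed nonzero polynomial given by (i). The variables $(w_l,\tilde w_l)$ are an invertible linear substitution of the real and imaginary parts of $w_l$. The second alternative therefore confines the masks to a null set.
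\end{proof}

\subsection{Recovery via convex programming}

Let $\cA_w$ be the linear map on Hermitian matrices with $\cA_w(xx^*)=|\widehat{wx}|^2$, and let $\cA=(\cA_{w_l})_{l\le L}$. PhaseLift \cite{CESV} is the program
\begin{equation}\label{eq:sdp}
\text{minimize }\operatorname{Tr}(X)\quad\text{subject to}\quad \cA(X)=\cA(xx^*),\quad X\succeq0.
\end{equation}
We say that \emph{PhaseLift is exact} for the masks if, for every $x$, the only feasible point of \eqref{eq:sdp} is $xx^*$. The objective then plays no role, so the reweighted algorithm of \cite{CESV} returns $xx^*$ as well.

Exactness also gives stability. The matrices $X-xx^*$ with $X\succeq0$ are the Hermitian matrices with at most one negative eigenvalue. They form a closed cone, which under exactness meets $\ker\cA$ only at zero. By compactness, there is a constant $C$ depending only on the masks such that
\begin{equation}\label{eq:stable}
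\|X-xx^*\|_F\le C\,\|\cA(X)-\cA(xx^*)\|_2\qquad\text{for all $x$ and all $X\succeq0$}.
\end{equation}
In particular, exactness survives small perturbations of the masks.

In dimension two and higher we shall use the following form of polarization.

\begin{lemma}\label{lem:polar}
Let $(a_l,b_l)$ be finitely many pairs, where $a_1$ has no zero entry. Suppose that the equations
\begin{equation}\label{eq:cross}
\widehat{a_lx}\,\widehat{b_ly}=\widehat{b_lx}\,\widehat{a_ly}\qquad\text{for all }l
\end{equation}
force $x$ and $y$ to be linearly dependent. Then PhaseLift is exact for the masks $a_l$, $b_l$, $a_l+b_l$, $a_l-ib_l$.
\end{lemma}

\begin{proof}
Let $X=\sum_jy_jy_j^*$ be feasible, and fix $l$ and $k$. The Hermitian form
$(\alpha,\beta)\mapsto\cA_{\alpha a_l+\beta b_l}(X-xx^*)[k]$
vanishes at $(1,0)$, $(0,1)$, $(1,1)$ and $(1,-i)$, so it is zero. Evaluating it at $(-\widehat{b_lx}[k],\widehat{a_lx}[k])$ gives
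\[
\sum_j\bigl|\widehat{a_lx}[k]\,\widehat{b_ly_j}[k]-\widehat{b_lx}[k]\,\widehat{a_ly_j}[k]\bigr|^2=0.
\]
If $x\neq0$, each $y_j$ is therefore a multiple of $x$. Then $X=c\,xx^*$, and the pattern of $a_1$ gives $c=1$. If $x=0$, that pattern gives $X=0$.
\end{proof}

\section{Theory}

Our main result concerns signals $x=(x[0],\dots,x[n-1])$.

\begin{theorem}\label{thm:1D}
Let $0<\epsilon\le1/(4n^2)$. PhaseLift is exact for the four masks
\begin{equation}\label{eq:masks}
1,\qquad e^{-i\pi t/n},\qquad 1+\epsilon t,\qquad(1-\epsilon t)\,e^{-i\pi t/n}\qquad(0\le t<n).
\end{equation}
That is, for every $x\in\C^n$, the matrix $xx^*$ is the only positive semidefinite matrix that fits these $4n$ measurements.
\end{theorem}

When the sides of a grid are pairwise coprime, the group $G$ is cyclic. Its DFT matrix is then that of $\Z_n$ with rows and columns permuted, which gives the following.

\begin{corollary}
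On a grid of any dimension with pairwise coprime sides, there are four explicit masks for which PhaseLift is exact.
\end{corollary}

A square grid is not cyclic, and it calls for a different construction.

\begin{theorem}\label{thm:2D}
Let $G=\Z_{n_1}\times\Z_{n_2}$, with $n_1$ and $n_2$ arbitrary. Almost every choice of four masks determines every signal. Moreover, PhaseLift is exact for the seven explicit masks \eqref{eq:seven}.
\end{theorem}

The number four cannot be lowered in any of these statements.

\begin{proposition}[a consequence of \cite{HMW}]
On a grid with $n\ge9$ points, no three masks determine every signal.
\end{proposition}

\begin{proof}
It is proved in \cite{HMW} that if $A_1,\dots,A_N\succeq0$ sum to the identity, and the numbers $x^*A_jx$ determine every unit vector $x\in\C^n$ up to phase, then $N\ge4n-3-2\nu$. Here $\nu\le\log_2n$ is the number of ones in the binary expansion of $n-1$.

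Suppose three masks determine every signal. Then $\sigma=\sum_l|w_l|^2$ has no zero entry. Dividing the masks by $\sqrt{n\sigma}$ preserves uniqueness and makes the $3n$ sensing matrices sum to the identity. Hence $n\le3+2\nu$. This fails for $n=9$, where $\nu=1$, and for $n\ge10$, where $n>3+2\log_2n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1D}}

Let $X=\sum_jy_jy_j^*$ be feasible. Put $p(z)=\sum_tx[t]z^t$, and let $q(z)$ be the column vector with entries $\sum_ty_j[t]z^t$. Write $D=z\,d/dz$ and $\zeta=e^{-i\pi/n}$. The constraints say that
\begin{equation}\label{eq:samples}
\|q\|^2=|p|^2,\qquad \|q+(-1)^m\epsilon Dq\|^2=|p+(-1)^m\epsilon Dp|^2
\qquad\text{at }z=\zeta^m,\quad 0\le m<2n.
\end{equation}
The first and third masks supply the even values of $m$, and the other two supply the odd values. From now on $|z|=1$, and $\|\cdot\|_1$ is taken with respect to normalized arc length.

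\paragraph{Step 1: a pointwise inequality.}
The trigonometric polynomial $\|q\|^2-|p|^2$ has degree less than $n$ and has $2n$ zeros. So $\|q\|^2=|p|^2$ on the whole circle. If $x=0$ we are done, so assume $p\ne0$. Define two trigonometric polynomials of degree less than $n$,
\[
J=q^*Dq-\bar p\,Dp,\qquad E=\|Dq\|^2-|Dp|^2.
\]
The angular derivative of $\|q\|^2-|p|^2$ is $-2\operatorname{Im}J$, so $J$ is real. Away from the zeros of $p$, put $\mu=Dp/p$. Expanding the square gives
\begin{equation}\label{eq:pointwise}
0\le\|Dq-\mu q\|^2=\|Dq\|^2-2\re\bigl(\bar\mu\,(J+\bar p\,Dp)\bigr)+|Dp|^2=E-2J\re\mu.
\end{equation}

\paragraph{Step 2: aliasing.}
Since $\zeta^{mn}=(-1)^m$, the second equation in \eqref{eq:samples} becomes
\[
J(z)=-\tfrac{\epsilon}{2}\,z^nE(z)\qquad\text{whenever }z^{2n}=1.
\]
Write $J=\sum_{|r|<n}J_rz^r$ and $E=\sum_{|r|<n}E_rz^r$, and compare coefficients with exponents reduced modulo $2n$. The exponent $n$ is absent on the left, so $E_0=0$. The exponent $0$ is absent on the right, so $J_0=0$. Each of the other $2n-2$ coefficients of $J$ is $-\epsilon/2$ times a coefficient of $E$. As $|E_r|\le\|E\|_1$, we obtain
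\begin{equation}\label{eq:alias}
\int E=0,\qquad\|J\|_\infty\le(n-1)\,\epsilon\,\|E\|_1.
\end{equation}

\paragraph{Step 3: a bound that holds for every signal.}
The function $\re\mu$ can be arbitrarily large, but its integral cannot. We have $\mu=\sum_az/(z-a)$, where $a$ runs over the at most $n-1$ roots of $p$, and
\[
\re\frac{z}{z-a}=\frac12+\frac12\cdot\frac{1-|a|^2}{|z-a|^2}.
\]
The last fraction vanishes if $|a|=1$. Otherwise it is plus or minus a Poisson kernel, and has $L^1$ norm one. Hence
\begin{equation}\label{eq:poisson}
\|\re\mu\|_1\le n-1.
\end{equation}

\paragraph{Step 4: conclusion.}
By \eqref{eq:pointwise}, the negative part of $E$ is at most $2|J|\,|\re\mu|$ almost everywhere. Since $E$ has mean zero, $\|E\|_1$ is twice the integral of its negative part. Now \eqref{eq:alias} and \eqref{eq:poisson} give
\[
\|E\|_1\le4\,\|J\|_\infty\|\re\mu\|_1\le4(n-1)^2\epsilon\,\|E\|_1.
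\]
The factor $4(n-1)^2\epsilon$ is less than one. Thus $E=0$, and then $J=0$. By \eqref{eq:pointwise}, $Dq=\mu q$, so the rational function $q/p$ is a constant vector $c$. Finally $\|c\|=1$ by Step 1, so $y_j=c_jx$ and $X=xx^*$. \qed

\subsection{Proof of Theorem \ref{thm:2D}}\label{sec:2D}

The preceding proof views a pattern as samples of a polynomial at roots of unity. For images we use samples of an elliptic function at a translate of the Gaussian integers. The classical facts we need are in \cite[Chapters 20--21]{WW}.

\paragraph{Images as elliptic functions.}
Jacobi's function $\vartheta(z)=\sum_{j\in\Z+1/2}e^{-\pi j^2+2\pi ij(z+1/2)}$ is entire. Its zeros are simple and are the points of $\Z[i]$, and it obeys
\[
\vartheta(z+1)=-\vartheta(z),\qquad\vartheta(z+i)=-e^{\pi-2\pi iz}\vartheta(z).
\]
For $0\le t_1<n_1$ and $0\le t_2<n_2$, set
\[
\phi_t(z)=e^{-2\pi it_1z/n_1}\,\frac{\vartheta(z+t_2/n_2-it_1/n_1)}{\vartheta(z)}.
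\]
Identify a frequency $k$ with $k_1+ik_2$. The two identities for $\vartheta$ give $\phi_t(z+k)=\chi_k(t)\phi_t(z)$. Thus the $\phi_t$ are eigenfunctions of the translations with distinct characters, so they are linearly independent.

To a signal $x$ attach $f_x=\sum_tx[t]\phi_t$. This function is periodic under $\Lambda=n_1\Z+in_2\Z$, and its poles are simple and lie in $\Z[i]$. For $z\notin\Z[i]$, regard $\phi(z)=(\phi_t(z))_t$ and its derivatives as masks. Then
\begin{equation}\label{eq:theta}
\widehat{wx}[k]=f_x^{(j)}(z+k)\qquad\text{for the mask }w=\phi^{(j)}(z).
\end{equation}

Let $O(u)$ be the divisor on $\C/\Lambda$ formed by the $n$ points of $u+\Z[i]$. We use the following vanishing principle.
\begin{quote}
$(*)$ If $u,v,c$ are real and $u+v+c$ is irrational, then no nonzero $\Lambda$-periodic meromorphic function $h$ satisfies $\operatorname{div}h\ge O(u)+O(v)-O(0)-O(-c)$.
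\end{quote}
Indeed, both divisors would have degree zero, so they would be equal. The zeros and the poles of an elliptic function have the same sum modulo $\Lambda$. This would give $n(u+v+c)\in\Lambda$, which is false.

\paragraph{Four masks.}
We verify condition (ii) of Lemma \ref{lem:lift} for the four pairs
\[
\bigl(\phi(z),\phi(z+c)\bigr),\qquad z\in\{\sqrt2,\sqrt3\},\quad c\in\{0,\sqrt5\}.
\]
Suppose they annihilate a nonzero matrix $H=x_1y_2^T-x_2y_1^T$. By \eqref{eq:theta}, for each of the two values of $c$, the function
\[
h_c(z)=f_{x_1}(z)f_{y_2}(z+c)-f_{x_2}(z)f_{y_1}(z+c)
\]
vanishes on $O(\sqrt2)$ and $O(\sqrt3)$. These are $2n$ distinct points. They avoid the divisor $O(0)+O(-c)$, which bounds the poles of $h_c$. By $(*)$, both functions $h_c$ vanish identically.

If $H$ has rank one, we may take $x_2=0$. Then $h_0$ is a product of two nonzero meromorphic functions, a contradiction. If $H$ has rank two, then $x_1,x_2$ are linearly independent, and so are $y_1,y_2$. The function $g=f_{y_1}/f_{y_2}$ is therefore nonconstant, and
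\[
g(z)=f_{x_1}(z)/f_{x_2}(z)=g(z+\sqrt5).
\]
But the periods $n_1$ and $\sqrt5$ generate a dense subgroup of the real line, so $g$ is constant. This contradiction proves the first assertion.

\paragraph{Seven masks.}
Put $a=\phi(\sqrt2)$, $b_1=\phi'(\sqrt2)$ and $b_2=\phi''(\sqrt2)$. The masks are
\begin{equation}\label{eq:seven}
a,\quad b_1,\quad b_2,\quad a+b_1,\quad a-ib_1,\quad a+b_2,\quad a-ib_2.
\end{equation}
No entry of $a$ vanishes, because $\sqrt2$ is irrational. We apply Lemma \ref{lem:polar} to the pairs $(a,b_1)$ and $(a,b_2)$.

Let $x\neq0$ and $y$ satisfy \eqref{eq:cross}, and consider the Wronskian $W=f_xf_y'-f_x'f_y$. Its derivative is $W'=f_xf_y''-f_x''f_y$. By \eqref{eq:theta}, both $W$ and $W'$ vanish on $O(\sqrt2)$. The poles of $W$ lie in $\Z[i]$ and have order at most two, since the terms of order three cancel. So $(*)$ with $u=v=\sqrt2$ and $c=0$ gives $W=0$. Hence $f_y/f_x$ is constant, and $y$ is a multiple of $x$. \qed

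\subsection{Extensions}

A finite subgroup of an elliptic curve has at most two generators, so the last construction does not reach cubic grids. A different argument gives bounds that depend neither on the size of the grid nor on its dimension.

\begin{theorem}\label{thm:all}
On any grid, almost every choice of six masks determines every signal. Moreover, for generic $a_1,b_1,\dots,a_4,b_4$, PhaseLift is exact for the sixteen masks $a_l$, $b_l$, $a_l+b_l$, $a_l-ib_l$.
\end{theorem}

We shall use the inequality $\rank M\ge\|M\|_F^2/\|M\|^2$. The DFT matrix has operator norm $\sqrt n$, so its submatrices obey
\begin{equation}\label{eq:rank}
\rank\,(\chi_k(s))_{k\in Z,\,s\in S}\ \ge\ |Z|\,|S|/n.
\end{equation}

\begin{lemma}\label{lem:spark}
For generic $b_1,\dots,b_L$, the following holds for every $y\ne0$: the vectors $\widehat{b_1y},\dots,\widehat{b_Ly}$ have fewer than $n$ zero entries in total.
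\end{lemma}

\begin{proof}
Fix sets $Z_l\subset G$ with $\sum_l|Z_l|=n$. There are finitely many such choices, so it suffices to find one family $(b_l)$ for which the square matrix with rows $(b_l[s]\chi_k(s))_s$, $k\in Z_l$, $l\le L$, is invertible.

Let $r_l(S)$ be the rank of the $Z_l\times S$ submatrix of the DFT. By \eqref{eq:rank}, $\sum_lr_l(S)\ge|S|$ for every $S\subset G$. Under this condition, the matroid partition theorem \cite{EF} gives a partition of $G$ into sets $S_l$ with $r_l(S_l)=|S_l|$. Let $b_l$ be the indicator of $S_l$. The matrix is then block diagonal, and each block has independent columns.
\end{proof}

\begin{lemma}\label{lem:key}
Let $Y$ be a constructible set of rank-two matrices, each with exactly $m$ nonzero rows and $m$ nonzero columns. If $\dim Y<2m$, then a generic family of four pairs annihilates no member of $Y$.
\end{lemma}

\begin{proof}
Let $\Omega\subset\C^{8n}$ be the dense Zariski open set of families $(a_l,b_l)_{l\le4}$ for which $b_1,\dots,b_4$ satisfy the conclusion of Lemma \ref{lem:spark}. We show that the families in $\Omega$ annihilating a fixed $H\in Y$ have codimension at least $2m$. The families in $\Omega$ annihilating some member of $Y$ then form a constructible set of dimension at most $\dim Y+8n-2m<8n$, as required.

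Write $H_{st}=\det(\bx[s],\by[t])$, where $\bx=(x_1,x_2)$ and $\by=(y_1,y_2)$ map $G$ to $\C^2$. Each has linearly independent components, and their supports $S$ and $T$ have size $m$. We may apply a common element of $SL_2(\C)$ to $\bx$ and $\by$ without changing $H$. For fixed $b$, the equation $\cB_{a,b}(H)=0$ is linear in $a$, with matrix
\[
M_b=\Bigl(\chi_k(s)\det\bigl(\bx[s],\widehat{b\by}[k]\bigr)\Bigr)_{k\in G,\,s\in S}.
\]

Let $Z$ be the set of frequencies at which the vector $\widehat{b\by}[k]$ is zero, and put $\alpha=|Z|/n$. The masks $b$ with a given $Z$ lie in a subspace of codimension at least $\alpha m$. This follows from \eqref{eq:rank}, applied to a linear combination of $y_1$ and $y_2$ whose support is all of $T$. There are finitely many possibilities for the four sets $Z_l$. It is therefore enough to prove that, everywhere on $\Omega$,
\begin{equation}\label{eq:count}
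\sum_{l=1}^4\bigl(\alpha_lm+\rank M_{b_l}\bigr)\ge2m.
\end{equation}

\emph{Case 1: each line through the origin contains $\bx[s]$ for fewer than $m/2$ indices $s\in S$.}
Consider the function $g\mapsto\sum_{s\in S}\log\|g\bx[s]\|$ on $SL_2(\C)$. There is a $c>0$ such that, for every $g$, we have $\|g\bx[s]\|\ge c\|g\|$ except for the vectors on at most one line, and $\|g\bx[s]\|\ge c/\|g\|$ for those. So the function tends to infinity with $\|g\|$, and it has a minimizer. After a change of coordinates, this minimizer is the identity. Differentiating in traceless Hermitian directions shows that the unit vectors $v_s=\bx[s]/\|\bx[s]\|$ satisfy $\sum_sv_sv_s^*=\frac m2I$.

Rescale the rows and columns of $M_b$ so that its entries are $\chi_k(s)\det(v_s,u_k)$, where $u_k$ is a unit vector for $k\notin Z$ and is zero for $k\in Z$. By Parseval's identity, this matrix has operator norm at most $\sqrt n$. Its squared Frobenius norm is $(n-|Z|)m/2$. Hence $\rank M_b\ge(1-\alpha)m/2$, and each term of \eqref{eq:count} is at least $m/2$.

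\emph{Case 2: some line contains $\bx[s]$ for at least $m/2$ indices $s\in S$.}
We may assume that $S'=\{s\in S:x_2[s]=0\}$ has size $m'\ge m/2$. Let $Z'\supset Z$ be the zero set of $\widehat{by_2}$, and put $\beta=|Z'|/n$. The $Z'\times S'$ block of $M_b$ is zero. The blocks $(G\setminus Z')\times S'$ and $(Z'\setminus Z)\times(S\setminus S')$ are submatrices of the DFT whose rows and columns are multiplied by nonzero scalars. By block triangularity and \eqref{eq:rank},
\[
\alpha m+\rank M_b\ \ge\ \alpha m+(1-\beta)m'+(\beta-\alpha)(m-m')\ \ge\ \frac m2+(1-2\beta)\Bigl(m'-\frac m2\Bigr).
\]
Since $y_2\neq0$, we have $\sum_l\beta_l<1$ on $\Omega$. Summing over $l$ gives \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
For the first assertion we verify condition (i) of Lemma \ref{lem:lift}. Fix two generic pairs, so that both $(a_1,a_2)$ and $(b_1,b_2)$ satisfy the conclusion of Lemma \ref{lem:spark}. Put $\cB=(\cB_{a_1,b_1},\cB_{a_2,b_2})$. For nonzero $x$ and $y$, at most $2n-2$ of the $2n$ entries of $\cB(xy^T)$ vanish. So no rank-one matrix is annihilated, and $\|\cB(H)\|_2\ge c\|H\|_F$ on the matrices of rank at most one, for some $c>0$. The fibers of $\cB$ on this cone are bounded affine varieties, and hence are finite.

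Let $Y_m$ be the set of rank-two matrices in $\ker\cB$ with exactly $m$ nonzero rows and $m$ nonzero columns. A member of $Y_m$ is a difference $H_1-H_2$ of rank-one matrices supported on the same $m\times m$ block, with $\cB(H_1)=\cB(H_2)$. The matrix $H_1$ ranges over a set of dimension $2m-1$, and it leaves finitely many choices for $H_2$. Thus $\dim Y_m<2m$. By Lemma \ref{lem:key}, four further generic pairs annihilate no member of any $Y_m$. The families of six pairs that annihilate a matrix of the kind described in (i) form a constructible set. We have shown that its fiber over a generic choice of the first two pairs is not dense. So it lies in a proper algebraic subset, and (i) holds.

For the second assertion, note that \eqref{eq:cross} says that the pairs annihilate $xy^T-yx^T$. If $x$ and $y$ are linearly independent, this matrix is antisymmetric of rank two. Such matrices with exactly $m$ nonzero rows form a set of dimension $2m-3$. Lemmas \ref{lem:key} and \ref{lem:polar} complete the proof.
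\end{proof}

\section{Discussion}

For $n\ge9$, four is the exact number of diffraction patterns needed to recover all one-dimensional signals by convex programming. It is also the exact number needed to determine all images of a given size. We have not shown that the counts six, seven and sixteen are optimal, and it remains open whether four masks suffice on every grid.

Our theorems count patterns and do not control conditioning. The constant in \eqref{eq:stable} comes from compactness, and we give no bound on its growth with $n$. The amplitudes of the masks \eqref{eq:masks} also vary by only $O(1/n)$, which would be demanding in an experiment. It would be useful to know whether four masks can recover every signal while amplifying noise by only a power of $n$.

\end{document}
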